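# Minimal designs for computing cross-partial derivatives of functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many runs of a model with $d$ inputs are needed to obtain all its cross-partial derivatives up to order $k$ with an error $O(h^p)$ in the step $h$? We prove that, for every $p\ge2$, the answer is exactly $p\sum_{j\le k}\binom{d-1}{j}$. For $k\ge2$, we also find every design of that size. All of them lie on lines with scaled Rademacher directions, so minimality forces the radial form used in Lamboni's estimators. The lower bound extends to any family of interactions through its Betti numbers. Randomized, adaptive and nonlinear estimators need the same number of runs. With noisy runs, it is the exact budget at which the optimal rate becomes attainable.

## 1. Introduction

Cross-partial derivatives are the building blocks of derivative-based ANOVA and of interaction screening [1, 2]. For a black-box simulator, they must be obtained from model runs. Lamboni [3] estimates all of them from the same $NL$ runs, placed at $L$ nodes along $N$ random directions. At the origin, and for directions with unit variances, the estimator for a subset $u$ of inputs is

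$$\frac1N\sum_{i=1}^N\sum_{\ell=1}^L C_\ell^{(|u|)}f(\beta_\ell\,\boldsymbol h V^{(i)})\prod_{j\in u}\frac{V^{(i)}_j}{h_j}.\tag{1}$$

Its bias can be made of order $2L$ in the bandwidths $\boldsymbol h$, but a sampling error remains. We ask how many shared runs are needed for the *whole* error to have a given order, and whether anything is lost by placing the runs on lines.

In numerical analysis, differentiation weights have been optimized on given points [4], and economical formulas have been built for Hessians [5]. When every input takes only two levels, lower bounds of Rao's type [6] are known for designs of even resolution [7, 8] and for interaction indices [9]. These include our lower bound for two-level designs with $p=2$. They do not cover freely placed points, which higher accuracy requires.

In algebra, differentiation formulas correspond to Waring decompositions [10, 11]. The results on monomials [12, 13, 14] settle the case of one derivative of order $k$, which costs $p2^{k-1}$ runs. Our question concerns the simultaneous decomposition of all the monomials $y_0^{p-1}\prod_{j\in u}y_j$ with $|u|=k$. The simultaneous ranks found in [15, 16] and the recent tensor ranks of [17] do not cover this family.

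Put

$$r:=\sum_{j=0}^k\binom{d-1}{j}.\tag{2}$$

For $1\le k\le d$ and $p\ge2$, we show that:

- exactly $pr$ runs are needed to compute all the cross-partial derivatives up to order $k$ with accuracy of order $p$;
- when $k\ge2$, every minimal design has $p$ points on each of $r$ lines, with directions $\boldsymbol hV$ and $V\in\{-1,1\}^d$;
- randomization, adaptivity and nonlinear processing cannot save a single run.

Section 2 fixes the notation. Section 3 gives the formulas, the lower bound, the classification and the analysis of arbitrary estimators. Section 4 treats unequal accuracies, screened interactions and the estimator (1). Section 5 compares run counts, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminary

We work at the origin of $\mathbb R^d$. For $u\subseteq\{1,\dots,d\}$, write $x^u:=\prod_{j\in u}x_j$ and $\mathcal D^uf:=\big(\prod_{j\in u}\partial_j\big)f(0)$. Leibniz's rule gives

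$$\mathcal D^u(x^{u\setminus v}f)=\mathcal D^vf,\qquad v\subseteq u.\tag{3}$$

Let $\Omega$ be the closed Euclidean unit ball. For an integer $\alpha$, let $\mathcal F_\alpha$ be the set of $f\in C^\alpha(\Omega)$ whose partial derivatives of orders $0,\dots,\alpha$ are bounded by one.

A *design* is a finite set $X\subset\mathbb R^d$. It has *order $p$ for $u$* if there are weights $w_u(x)$ such that

$$h^{-|u|}\sum_{x\in X}w_u(x)f(hx)=\mathcal D^uf+O(h^p)\quad\text{as }h\to0,\qquad f\in\mathcal F_{|u|+p}.$$

By Taylor's theorem, this means that the formula is exact on polynomials of degree less than $|u|+p$. The error is then uniform in $f$. By linear duality, such weights exist if and only if every polynomial $P$ satisfies

$$\deg P<|u|+p\ \text{ and }\ P|_X=0\quad\Longrightarrow\quad\mathcal D^uP=0.\tag{4}$$

This property is unchanged by rescaling the coordinates, and it passes to subsets of $u$ by (3). A *$(k,p)$-design* has order $p$ for all $u$ with $|u|=k$, and hence for all $u$ with $|u|\le k$.

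A *sign vector* is a $V\in\{-1,1\}^d$ with $V_1=1$. Let $\mathcal W_j$ be the family of subsets of $\{2,\dots,d\}$ with at most $j$ elements, so that $|\mathcal W_k|=r$. Let $\mathcal P_j$ be the span of the functions $V\mapsto V^v$ with $v\in\mathcal W_j$, and put $\mathcal P_{-1}:=\{0\}$.

A set $\mathcal V$ of $r$ sign vectors is *unisolvent* if the matrix $(V^v)_{V\in\mathcal V,\,v\in\mathcal W_k}$ is invertible. An example is the set $\mathcal V_k$ of sign vectors with at most $k$ minus signs. Indeed, the basis $\prod_{j\in v}(1-V_j)$ of $\mathcal P_k$ has a triangular matrix on $\mathcal V_k$, with nonzero diagonal.

## 3. Minimal designs for cross-partial derivatives

### 3.1. Expressions of the derivatives using $pr$ runs

We first construct formulas with $pr$ runs, where $p\ge2$.

**Assumption (A1):** the nodes $\beta_1,\dots,\beta_p$ are distinct nonzero reals with $\sum_\ell1/\beta_\ell=0$.

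For instance, their reciprocals may be $1,\dots,p-1$ and $-p(p-1)/2$. For even $p$, the nodes $\pm1,\dots,\pm p/2$ also work. Given a unisolvent set $\mathcal V$, define the numbers $\omega_v(V)$ and $C_\ell^{(j)}$ by

$$\sum_{V\in\mathcal V}\omega_v(V)V^{v'}=\delta_{v,v'}\quad(v,v'\in\mathcal W_k),\qquad C_\ell^{(j)}:=\beta_\ell^{-j}\prod_{i\ne\ell}\frac{\beta_i}{\beta_i-\beta_\ell}.$$

**Proposition 1.** *Assume (A1). For $1\le|u|\le k$ and $f\in\mathcal F_{|u|+p}$,*

$$\mathcal D^uf=h^{-|u|}\sum_{V\in\mathcal V}\sum_{\ell=1}^p\omega_{u\setminus\{1\}}(V)\,C_\ell^{(|u|)}f(\beta_\ell hV)+O(h^p).\tag{5}$$

*Proof.* See Appendix A. ∎

The radial structure of (5) is that of [3]. Zero-sum conditions such as (A1) occur in the decompositions of monomials in [13, 15].

### 3.2. Lower bounds on the number of runs

The lower bound allows a different accuracy for each derivative. Consider integers $p_u\ge0$ for nonempty $u$, not all zero, with $p_v\ge p_u$ whenever $v\subseteq u$. The value zero means that the derivative is not requested. Put $p_\emptyset:=\max_up_u$ and

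$$\mathcal U_a:=\{u:p_u>a\},\qquad0\le a<p_\emptyset.$$

Each $\mathcal U_a$ is a simplicial complex. Its size $|\mathcal U_a|$ counts the empty set, and $b(\mathcal U_a)$ denotes the sum of its reduced Betti numbers over $\mathbb R$.

**Theorem 1.** *If $X$ has order $p_u$ for every $u$ with $p_u>0$, then*

$$|X\setminus\{0\}|\ \ge\ \frac12\sum_{a=0}^{p_\emptyset-1}\big(|\mathcal U_a|+b(\mathcal U_a)\big).\tag{6}$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *For $1\le k\le d$ and $p\ge2$, the least size of a $(k,p)$-design is $pr$. It remains $pr$ when the run at the origin is free.*

*Proof.* The complex $\{u:|u|\le k\}$ has $2r-\binom{d-1}{k}$ elements. It is a skeleton of a simplex, with $b=\binom{d-1}{k}$. Hence (6) gives $pr$, which Proposition 1 attains. ∎

**Remark 1.** For $p=1$, the minimum is $\sum_{j\le k}\binom dj$. By (4), the monomials $x^u$ with $|u|\le k$ are independent on $X$, and forward differences attain this count.

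**Remark 2 (Earlier methods).** The proof counts dimensions modulo a non-zero-divisor, an idea used in [12, 17, 18]. With the quadric $\|x\|^2$, that count gives $\frac p2\sum_{j\le k}\binom dj$. With a general linear form, it gives $p\max_{j\le k}\binom dj$. Both are smaller than $pr$ when $2\le k<d$. We use instead the classical Clifford matrix whose square is $-\|x\|^2\,\mathrm{Id}$. It is invertible at every nonzero run, and it acts on the requested derivatives as a coboundary operator.

**Remark 3.** Complex runs are suggested in [3]. Theorem 1 also holds for complex designs (see the end of Appendix B). For a real analytic model, they can therefore save at most the factor two that comes from $f(\bar x)=\overline{f(x)}$.

### 3.3. Classification of the minimal designs

We now determine all the cases of equality. Write $\boldsymbol hV:=(h_1V_1,\dots,h_dV_d)$, and let $\sigma_j$ be the $j$-th elementary symmetric polynomial.

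**Theorem 2.** *Let $2\le k\le d$ and $p\ge2$. A set $X$ is a $(k,p)$-design of size $pr$ if and only if*

$$X=\{\beta_\ell(V)\,\boldsymbol hV:\ V\in\mathcal V,\ 1\le\ell\le p\},\tag{7}$$

*where $\boldsymbol h\in(0,\infty)^d$, the set $\mathcal V$ is unisolvent, the $p$ nodes on each line are distinct and nonzero, and*

$$V\mapsto\sigma_j\big(1/\beta_1(V),\dots,1/\beta_p(V)\big)\ \text{ belongs to }\mathcal P_{j-2}|_{\mathcal V},\qquad1\le j\le\min(k,p).\tag{8}$$

*Proof.* See Appendix C. ∎

Thus every run of a minimal design moves all the inputs, and the condition $j=1$ in (8) is (A1). For $p=2$, the minimal designs are exactly the sets $\pm\boldsymbol h\mathcal V$. They are two-level foldover designs, although no restriction on the levels was imposed. Margolin [8] obtained the foldover property for minimal two-level designs of resolution IV. The hypothesis $k\ge2$ is needed, as central differences along the axes show.

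### 3.4. Convergence analysis of arbitrary estimators

So far, one fixed design was shrunk towards the origin. We now remove this restriction.

An *estimator with $n$ runs* chooses $x^{(1)},\dots,x^{(n)}\in\Omega$ sequentially, possibly at random and using earlier outputs. It observes $f(x^{(i)})+\varepsilon\xi_i$, where the $\xi_i$ are independent standard Gaussian variables. It then returns estimates $\widehat D_u$. All these rules are measurable and otherwise arbitrary. Its worst-case mean squared error is

$$\mathrm{MSE}:=\sup_{f\in\mathcal F_\alpha}\mathbb E\sum_{|u|=k}\big(\widehat D_u-\mathcal D^uf\big)^2.$$

The constants below depend only on $d,k,n,\alpha$. With exact runs, the step can be taken arbitrarily small, so we prescribe a smallest step $h\in(0,1]$.

**Assumption (A2):** whatever the outputs, each run is at the origin or at distance at least $h$ from it.

**Theorem 3.** *Let $\varepsilon=0$ and $\alpha\ge k$. There is $c>0$ such that every estimator with $n$ runs satisfying (A2) has*

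$$\mathrm{MSE}\ge c\,h^{2n/r}.$$

*Proof.* See Appendix D. ∎

However smooth the model is, $n$ runs give an order of accuracy of at most $n/r$. Proposition 1 attains this order when $n=pr$, $p\ge2$ and $\alpha\ge k+p$. With noise, (A2) can be dropped.

**Theorem 4.** *Let $p\ge2$ and $\alpha=k+p$. Let $R_n(\varepsilon)$ be the infimum of the MSE over all estimators with $n$ runs. Fix $n$ and let $\varepsilon\downarrow0$.*

*(i) If $n\ge pr$, then $R_n(\varepsilon)\asymp\varepsilon^{2p/(k+p)}$.*

*(ii) If $n<pr$, then $R_n(\varepsilon)\ge c\,\varepsilon^{2(p-\theta)/(k+p)}$ for some $c,\theta>0$.*

*Proof.* See Appendix E. ∎

The rate in (i) is the classical one for numerical differentiation. The new point is the budget: $pr$ runs attain this rate, and one run fewer loses a power of $\varepsilon$.

## 4. Applications: choosing designs

One may want the gradient more accurately than the interactions.

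**Corollary 2.** *Let $p_1\ge\dots\ge p_k\ge2$ be even. The least size of a design having order $p_{|u|}$ for all $1\le|u|\le k$ is $p_1+\sum_{j=1}^kp_j\binom{d-1}{j}$.*

*Proof.* Each $\mathcal U_a$ is a skeleton, and (6) sums to this number. For the upper bound, take the union over $j$ of the designs of Proposition 1 with directions $\mathcal V_j$ and nodes $\pm1,\dots,\pm p_j/2$. A direction with $j\ge1$ minus signs carries $p_j$ points, and the remaining direction carries $p_1$. ∎

After screening, only some interactions are kept. Theorem 1 then determines the cost within a factor two.

**Corollary 3.** *Let $\mathcal U$ be a simplicial complex with at least one vertex. The least size of a design having order $p$ for all $u\in\mathcal U$ lies between $\frac p2(|\mathcal U|+b(\mathcal U))$ and $1+p(|\mathcal U|-1)$.*

*Proof.* The lower bound is (6). Let $\mathbf 1_v$ be the indicator vector of $v$. If $\deg P<|u|+p$, then $s^{-|u|}\sum_{v\subseteq u}(-1)^{|u\setminus v|}P(s\mathbf 1_v)$ is a polynomial in $s$ of degree less than $p$, with value $\mathcal D^uP$ at zero. Extrapolating from $s=1,\dots,p$ gives the upper bound. ∎

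Finally, (1) is itself minimal for suitable samples. Recall that a two-level orthogonal array has strength $s$ if every nonempty product of at most $s$ distinct columns has mean zero.

**Corollary 4.** *Let the directions in (1) be the rows of a two-level orthogonal array of strength $2k$ that has $N=2r$ rows and is closed under $V\mapsto-V$. Take distinct positive nodes and the constraints $\sum_\ell C_\ell^{(|u|)}\beta_\ell^{|u|+2j}=\delta_{0,j}$, $0\le j<L$, of [3]. Then (1) has order $2L$ for all $|u|\le k$, with the least possible number of runs.*

*Proof.* Apply (1) to a monomial of degree $e<|u|+2L$. If $e-|u|$ is odd, symmetry gives zero. If it is positive and even, the constraints give zero. If $e\le|u|$, the strength gives zero unless the monomial is $x^u$, which gives one. The number of runs is $2Lr$, so Corollary 1 applies. ∎

## 5. Illustrations: numbers of model runs

Table 1 compares the minimum with two standard schemes. The first uses a separate minimal formula for each derivative of order $k$, at a cost of $p2^{k-1}\binom dk$. The second is the extrapolation scheme of Corollary 3.

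| $d$ | $k$ | $p$ | Separate formulas | Extrapolation | Minimum $pr$ |
|---|---|---|---|---|---|
| 3 | 2 | 2 | 12 | 13 | 8 |
| 10 | 2 | 2 | 180 | 111 | 92 |
| 10 | 3 | 4 | 1920 | 701 | 520 |
| 10 | 5 | 4 | 16128 | 2549 | 1528 |
| 24 | 3 | 2 | 16192 | 4649 | 4096 |

*Table 1: Numbers of runs giving accuracy of order $p$.*

For $k=1$, the rows of a Hadamard matrix and their negatives satisfy Corollary 4. For $d=24$ and $k=3$, we have $r=2048$, and the $4096$ words of the extended Golay code, written with signs, form a symmetric array of strength seven. With these directions, (1) computes all $2324$ cross-partial derivatives of orders one to three with accuracy of order $2L$. It uses $4096L$ runs, and no smaller design achieves this.

## 6. Conclusion

All the cross-partial derivatives up to order $k$ cost exactly $p\sum_{j\le k}\binom{d-1}{j}$ runs at accuracy of order $p\ge2$. For $k\ge2$, only radial designs with scaled Rademacher directions attain this cost. The same threshold holds for randomized and adaptive estimators.

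We have not determined the best exponent in Theorem 4(ii), nor the best exponent in Theorem 3 when $r$ does not divide $n$. The exact cost for a general complex in Corollary 3 also remains open.

## Appendix A. Proof of Proposition 1

The numbers $\lambda_\ell:=C_\ell^{(0)}$ are the Lagrange weights for evaluation at zero. Thus $\sum_\ell\lambda_\ell\beta_\ell^s=\delta_{0,s}$ for $0\le s<p$. The polynomial $\beta^{-1}\big(1-\prod_i(1-\beta/\beta_i)\big)$ has degree $p-1$ and equals $1/\beta_\ell$ at $\beta_\ell$. Its value at zero is $\sum_i1/\beta_i=0$, so the identity also holds for $s=-1$.

Apply the sum in (5), with $h=1$, to a monomial $P$ of degree $e<|u|+p$. The result is

$$\Big(\sum_\ell\lambda_\ell\beta_\ell^{e-|u|}\Big)\Big(\sum_V\omega_{u\setminus\{1\}}(V)P(V)\Big).$$

The first factor vanishes if $e>|u|$ or $e=|u|-1$.

For $e\le|u|$, we have $P(V)=V^v$, where $v\in\mathcal W_k$ is the set of indices $j\ge2$ with an odd exponent in $P$. The second factor is one if $v=u\setminus\{1\}$ and zero otherwise. This equality is impossible when $e<|u|-1$. When $e=|u|$, it holds exactly for $P=x^u$. The result is therefore always $\mathcal D^uP$. ∎

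## Appendix B. Proof of Theorem 1

Let $S:=\mathbb R[x_0,x_1,\dots,x_d]$ and $K:=(x_1,\dots,x_d)$. For a design $Y$, let $I_Y$ be the ideal spanned by the forms (homogeneous polynomials) $F$ with $F(1,x)=0$ on $Y$.

Let $J$ be the span of all monomials other than the $x_0^ax^u$ with $a<p_u$. It is an ideal by the monotonicity of $p_u$. Put $T:=S/J$. Homogenizing (4) shows that $X$ has the required orders if and only if

$$I_X\subseteq J.\tag{B.1}$$

Let $m:=2^d$. On the exterior algebra of $\mathbb R^d$, let $\gamma_j$ be exterior multiplication by the $j$-th basis vector minus its transpose. These $m\times m$ matrices are skew-symmetric, anticommute pairwise, and satisfy $\gamma_j^2=-\mathrm{Id}$. Hence

$$\Phi(x):=\sum_{j=1}^dx_j\gamma_j\qquad\text{satisfies}\qquad\Phi(x)^2=-\|x\|^2\,\mathrm{Id}.$$

**Step 1: the action of $\Phi$ on $T^m$.** Let $\gamma_u$ be the product of the $\gamma_j$, $j\in u$, in increasing order. The vectors $x_0^ax^u\gamma_u\mathbf e$, with $u\in\mathcal U_a$ and $\mathbf e$ in a basis of $\mathbb R^m$, form a basis of $T^m$. We have

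$$\Phi\,x_0^ax^u\gamma_u\mathbf e=\sum_{j\notin u,\ u\cup\{j\}\in\mathcal U_a}(-1)^{|\{i\in u:\,i<j\}|}\,x_0^ax^{u\cup\{j\}}\gamma_{u\cup\{j\}}\mathbf e.$$

For fixed $a$ and $\mathbf e$, this is the augmented coboundary operator of $\mathcal U_a$, whose rank is $(|\mathcal U_a|-b(\mathcal U_a))/2$. Therefore

$$\dim T^m/\Phi T^m=\frac m2\sum_a\big(|\mathcal U_a|+b(\mathcal U_a)\big).\tag{B.2}$$

**Step 2: the action of $\Phi$ on the design.** Put $Y:=X\setminus\{0\}$ and $A:=S/I_Y$. The component $A_e$ of degree $e$ has dimension $|Y|$ for large $e$. Since $\Phi(x)$ is invertible on $Y$, each map $\Phi:A_{e-1}^m\to A_e^m$ is injective. Hence

$$\dim A^m/\Phi A^m=m\sum_{e\ge0}(\dim A_e-\dim A_{e-1})=m|Y|.\tag{B.3}$$

**Step 3: comparison.** We have

$$\dim A^m/\Phi A^m=m\dim(A/KA)+\dim(KA^m/\Phi A^m),$$

and the same identity holds for $T$. We compare the terms separately.

A form in $I_Y\cap K$ also vanishes at the origin, so $I_Y\cap K\subseteq I_X\subseteq J$. Thus $KA=K/(I_Y\cap K)$ maps onto $KT$. This induces a surjection from $KA^m/\Phi A^m$ onto $KT^m/\Phi T^m$.

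Next, choose $u\ne\emptyset$ with $p_u=p_\emptyset$. If $F\in I_Y$ is a form of degree $a<p_\emptyset$, then $x^uF\in J$, so $F$ has no term $x_0^a$. Hence $\dim A/KA\ge p_\emptyset=\dim T/KT$.

It follows that (B.3) is at least (B.2), which is (6). ∎

For a complex design, replace $\gamma_j$ by $c_j\gamma_j$, with nonzero $c_j$ such that $\sum_jc_j^2x_j^2$ has no zero on $Y$. The three steps are unchanged.

## Appendix C. Proof of Theorem 2

Use Appendix B with $p_u=p$ for $|u|\le k$ and $p_u=0$ otherwise. Let $X$ be a $(k,p)$-design of size $pr$. By Corollary 1, $0\notin X$, so $A=S/I_X$ maps onto $T$. The induced map $A^m/\Phi A^m\to T^m/\Phi T^m$ is bijective, because both spaces have dimension $mpr$.

**Step 1: the directions are scaled sign vectors.** Fix $i\ge1$. Since $x_i^2=0$ in $T$, each column of $x_i^2\,\mathrm{Id}$ lies in $\Phi A^m$. By homogeneity, there are constant matrices $M_j$ with

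$$x_i^2\,\mathrm{Id}=\Phi\,(M_0x_0+M_1x_1+\dots+M_dx_d)\quad\text{over }A.$$

Reduce this identity to $T$. Since $p,k\ge2$, the monomials $x_0x_j$ and $x_jx_l$ are basis elements of $T$ for distinct $j,l\ge1$. Their coefficients give $M_0=0$ and $\gamma_jM_l+\gamma_lM_j=0$.

Write $M_j=\gamma_jN_j$. Then $\gamma_j\gamma_l(N_l-N_j)=0$, so all the $N_j$ are equal. Thus $x_i^2\,\mathrm{Id}=-\|x\|^2N_1$ on $X$, and $|x_i|/\|x\|$ is a constant $h_i$ there. This constant is positive, because $x_i\notin J$.

After rescaling the coordinates, every point of $X$ has the form $V/t$, with $V$ a sign vector and $t\ne0$. A form $F$ belongs to $I_X$ exactly when $F(t,V)=0$ on $X$.

**Step 2: a basis.** As $x_1$ has no zero on $X$, the count in (B.3) gives $\dim A/x_1A=pr$. The quotient $T/x_1T$ has the basis $x_0^ax^v$ with $a<p$ and $v\in\mathcal W_k$, which also has $pr$ elements. These monomials therefore form a basis of $A/x_1A$.

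By induction on $e$, every form of degree $e$ is congruent modulo $I_X$ to a combination of

$$x_1^{e-a-|v|}x_0^ax^v,\qquad0\le a<p,\quad v\in\mathcal W_k,\quad a+|v|\le e.\tag{C.1}$$

In particular, the $pr$ functions $t^aV^v$ span $\mathbb R^X$, so they are a basis of it.

**Step 3: there are exactly $r$ lines.** Regard the $\mathcal P_j$ as spaces of functions on $X$. Let $\pi$ delete the terms with $a=0$ from an expansion in this basis, so that $\ker\pi=\mathcal P_k$. We show that $\pi(\mathcal P_{k+1})=0$.

Let $z\subseteq\{2,\dots,d\}$ have $k+1$ elements. The difference between $x^z$ and its expansion (C.1) lies in $J$, so the expansion has no term with $a+|v|=k+1$. Hence every term $t^aV^v$ of $\pi(V^z)$ has $|v|\le k-1$.

Suppose such terms exist. Choose $z$ and a term with $|v|$ as large as possible, and take $i\in z\setminus v$. Writing $V^z=g+\pi(V^z)$ with $g\in\mathcal P_k$, we obtain

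$$V_i\,\pi(V^z)=V^{z\setminus\{i\}}-V_i\,g\in\mathcal P_{k+1}.$$

Multiplication by $V_i$ sends the terms of $\pi(V^z)$ to distinct basis functions with $a\ge1$. So $V_i\,\pi(V^z)$ is fixed by $\pi$, and it is therefore a combination of the $\pi(V^{z'})$ with $|z'|=k+1$. But it contains the term $t^aV^{v\cup\{i\}}$, which contradicts maximality.

Thus $\mathcal P_k$ is stable under multiplication by every $V_i$. It contains the constants, so it contains every function of $V$. Since its dimension is $r$, exactly $r$ sign vectors occur in $X$, and they form a unisolvent set $\mathcal V$.

**Step 4: the nodes.** Expanding $x_0^p$ in (C.1) gives

$$t^p=\sum_{j=1}^pc_j(V)\,t^{p-j}\ \text{ on }X,\qquad c_j\in\mathcal P_{\min(j,k)}.\tag{C.2}$$

Each line therefore carries at most $p$ points, and hence exactly $p$. This proves (7). It also identifies $(-1)^{j-1}c_j$ with the function in (8).

The relation (C.2) comes from a form in $J$, in which a term $V^v$ of $c_j$ corresponds to $x_0^{p-j}x_1^{j-|v|}x^v$. If $j\le k$ and $|v|\ge j-1$, this monomial is not in $J$, so its coefficient is zero. This proves (8).

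**Step 5: the converse.** Let $X$ satisfy (7) and (8), and rescale so that all $h_i=1$. Consider the following forms in $I_X$:

- the forms $x_i^2-x_1^2$ for $i\ge2$;
- for each $z\subseteq\{2,\dots,d\}$ with $|z|=k+1$, the form of degree $k+1$ obtained by homogenizing with $x_1$ the expansion of $V^z$ in $\mathcal P_k|_{\mathcal V}$;
- the form of degree $p$ corresponding to (C.2), where $c_j\in\mathcal P_{j-2}$ for $j\le k$ by (8), and $c_j\in\mathcal P_k$ for $j>k$ by unisolvence.

Each of their monomials is $x_0^p$, or is divisible by some $x_i^2$ with $i\ge1$, or has degree greater than $k$ in $x_1,\dots,x_d$. They therefore generate an ideal $I'\subseteq I_X\cap J$.

Modulo $x_1$, these generators are $x_i^2$, $x^z$ and $x_0^p$. Hence every form reduces modulo $I'$ to a combination of the monomials (C.1). The $pr$ functions $t^aV^v$ thus span $\mathbb R^X$, and so they are independent. A form in $I_X$ must then reduce to zero. So $I_X=I'\subseteq J$, and (B.1) holds. ∎

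## Appendix D. Proof of Theorem 3

We first reduce arbitrary estimators to linear formulas, by the standard use of a Gaussian prior [19]. Fix test functions $\phi_1,\dots,\phi_Q\in B\mathcal F_\alpha$, where $B\ge1$. Call the points $x^{(1)},\dots,x^{(n)}$ *$\delta$-accurate* if there are weights $w_{u,i}$ such that, for all $|u|=k$ and all $i,j$,

$$\Big|\sum_{i=1}^nw_{u,i}\phi_j(x^{(i)})-\mathcal D^u\phi_j\Big|\le\delta,\qquad\varepsilon|w_{u,i}|\le\delta.$$

**Lemma 1.** *If no $n$-tuple available to an estimator is $\delta$-accurate, its MSE is at least $\delta^2/(500Q^2B^2)$.*

*Proof.* Put $\mu:=1/(10QB)$ and $f:=\mu\sum_j\zeta_j\phi_j$, with independent standard Gaussian $\zeta_j$. Markov's inequality gives $\mathbb P(f\notin\mathcal F_\alpha)\le0.1$.

Given the estimator's internal randomness and the earlier outputs, its next point is fixed. By induction, the posterior law of $\zeta$ is the Gaussian law obtained by treating the realized points as fixed. The posterior variance of $\mathcal D^uf$ is therefore

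$$\min_w\Big\{\mu^2\sum_j\Big(\sum_iw_i\phi_j(x^{(i)})-\mathcal D^u\phi_j\Big)^2+\varepsilon^2\sum_iw_i^2\Big\}.$$

By hypothesis, this exceeds $\mu^2\delta^2$ for some $u$. A Gaussian variable lies at least one standard deviation from any given number with probability greater than $0.3$. So, with probability at least $0.2$, we have both $f\in\mathcal F_\alpha$ and a total squared error of at least $\mu^2\delta^2$. Averaging over the prior gives the claim. ∎

**Test functions.** Take $T$ from Appendix B with $p_u=1$ for $|u|\le k$ and $p_u=0$ otherwise. By (B.2), the graded space $T^m/\Phi T^m$ has dimension $mr$. Let $G(x)$ be an $m\times mr$ matrix whose columns are homogeneous polynomial vectors representing a basis of this space.

For a smooth $\mathbb R^m$-valued function $F$, let $\Lambda F$ be the coordinates, in that basis, of the class of $\sum_{|v|\le k}x^v\mathcal D^vF$. Then $\Lambda G=\mathrm{Id}$ and $\Lambda(\Phi F)=0$.

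A coordinate of degree $j$ involves only derivatives with $|v|=j$. By (3), we can thus write $\Lambda F=\sum_{|u|=k}\mathcal D^u(P_uF)$, where $P_u$ is an $mr\times m$ polynomial matrix. The row of $P_u$ attached to a coordinate of degree $j$ is homogeneous of degree $k-j$.

For $z\in\mathbb R$, define

$$\Psi_{u,z}:=P_u(\mathrm{Id}-z\Phi)^{-1}G=\frac{P_u(\mathrm{Id}+z\Phi)G}{1+z^2\|x\|^2}.$$

Since $(\mathrm{Id}-z\Phi)^{-1}G=G+z\Phi(\mathrm{Id}-z\Phi)^{-1}G$, we have

$$\sum_{|u|=k}\mathcal D^u\Psi_{u,z}=\mathrm{Id}.\tag{D.1}$$

Take as test functions the entries of the $\Psi_{u,z}$ for $z=0,1,\dots,mn$.

**A product inequality.** Suppose $x^{(1)},\dots,x^{(n)}\in\Omega$ are $\delta$-accurate, and put

$$W(z):=\sum_{u,i}w_{u,i}\Psi_{u,z}(x^{(i)})=L_*(\mathrm{Id}-z\Phi_*)^{-1}G_*.$$

Here $\Phi_*$ is block diagonal with blocks $\Phi(x^{(i)})$, the matrix $G_*$ stacks the $G(x^{(i)})$, and $L_*$ is the row of blocks $\sum_uw_{u,i}P_u(x^{(i)})$. Set

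$$\Delta(z):=\det(\mathrm{Id}-z\Phi_*)=\prod_i\big(1+z^2\|x^{(i)}\|^2\big)^{m/2}.$$

By Sylvester's determinant identity,

$$E(z):=\Delta(z)\det(\mathrm{Id}-W(z))=\det(\mathrm{Id}-z\Phi_*-G_*L_*)$$

is a polynomial of degree at most $mn$. By (D.1), all entries of $\mathrm{Id}-W(z)$ are $O(\delta)$ at $z=0,\dots,mn$. Hence $E(z)=O(\delta^{mr})$ at these points. By interpolation, every coefficient of $E$ is $O(\delta^{mr})$, uniformly in the runs and the weights.

As $z\to\infty$, only the runs at the origin contribute to $W(z)$, and its limit is a combination of the matrices $P_u(0)G(0)$. These have nonzero entries only in the rows attached to degree $k$ and the columns attached to degree $0$. Since $k\ge1$, the limit has square zero, and so $E(z)/\Delta(z)\to1$.

The leading coefficient of $E$ is therefore $\prod_{x^{(i)}\ne0}\|x^{(i)}\|^m$. This gives

$$\prod_{x^{(i)}\ne0}\|x^{(i)}\|\le C\delta^r.$$

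Under (A2), the left side is at least $h^n$. Lemma 1 with $\delta=(h^n/(2C))^{1/r}$ completes the proof. ∎

## Appendix E. Proof of Theorem 4

Put $H:=\varepsilon^{1/\alpha}$. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one for $\|x\|\le1/2$ and to zero for $\|x\|\ge1$. For a monomial $P$ of degree less than $\alpha$ and for $0<\rho\le1$, put

$$\phi_{P,\rho}(x):=\rho^\alpha P(x/\rho)\chi(x/\rho).$$

These functions lie in $B\mathcal F_\alpha$, with $B$ independent of $\rho$.

**(i)** Formula (5) with $h=H$ has bias $O(H^p)$ and standard deviation $O(\varepsilon H^{-k})=O(H^p)$. This gives the upper bound.

For the lower bound, use the single test function $\phi=\phi_{x^u,H}$ with $|u|=k$. It satisfies $\mathcal D^u\phi=H^p$ and $|\phi|\le\varepsilon$. Hence $\delta$-accuracy implies $H^p\le(n+1)\delta$, and Lemma 1 applies with $\delta=H^p/(n+2)$.

**(ii)** For $\tau\ge1$, define

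$$\eta(\tau):=\min_{\|y^{(i)}\|\le\tau,\ |w'_{u,i}|\le\tau}\ \max_{|u|=k,\ P}\Big|\sum_{i=1}^nw'_{u,i}P(y^{(i)})-\mathcal D^uP\Big|,$$

where $P$ runs over the monomials of degree less than $\alpha$. Since $n<pr$, Corollary 1 and compactness give $\eta(\tau)>0$.

The function $1/\eta$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on a half-line is eventually bounded by a power of its argument [20, Section 2.6]. Thus there is $\kappa\ge1$ with $\eta(\tau)\ge\tau^{-\kappa}$ for all large $\tau$.

Put

$$\theta:=\tfrac12(\kappa+1)^{-n-1},\qquad\lambda:=H^{-\theta},\qquad\delta:=\lambda H^p,\qquad\tau_s:=\lambda^{2(\kappa+1)^s}\quad(0\le s\le n+1).$$

Then $H\tau_{n+1}=1$. Use the test functions $\phi_{P,H\tau_s}$ with $1\le s\le n+1$, whose number does not depend on $\varepsilon$.

Suppose some $n$-tuple is $\delta$-accurate. One of the $n+1$ annuli $H\tau_s<\|x\|<H\tau_{s+1}$, $0\le s\le n$, contains none of its points. Fix this $s$ and put $\rho:=H\tau_{s+1}$. For small $\varepsilon$, the cutoff $\chi(x/\rho)$ equals one at the inner points and zero at the outer points.

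For the inner points, put $y^{(i)}:=x^{(i)}/H$ and $w'_{u,i}:=H^kw_{u,i}$. For the outer points, set both to zero. Then $\|y^{(i)}\|\le\tau_s$ and $|w'_{u,i}|\le H^k\delta/\varepsilon=\lambda<\tau_s$.

Let $P$ have degree $e<\alpha$. Since $\mathcal D^uP=0$ unless $e=k$, accuracy on $\phi_{P,\rho}$ gives

$$\Big|\sum_iw'_{u,i}P(y^{(i)})-\mathcal D^uP\Big|\le H^{k-e}\rho^{e-\alpha}\delta=\lambda\tau_{s+1}^{e-\alpha}\le\lambda\tau_s^{-\kappa-1}<\tau_s^{-\kappa}.$$

For small $\varepsilon$, this contradicts $\eta(\tau_s)\ge\tau_s^{-\kappa}$. So no $n$-tuple is $\delta$-accurate, and Lemma 1 gives $R_n(\varepsilon)\ge cH^{2(p-\theta)}$. ∎
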